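# Exact Adjusted Distributionally Robust Bounds on Expected Loss Functions under Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scarf's bound on the expected loss $E[(X-Q)^+]$ uses only the mean $\mu$ and variance $v$ of $X$. To make it less conservative, Merzifonluoğlu and Geunes replaced $v$ by $\kappa v$. They proved that $\kappa=d^2/v$, where $d$ is the mean absolute deviation (MAD), is valid for continuous symmetric distributions with increasing failure rate (IFR). Partly by numerical search, they also found $\kappa=3/4$ to be valid for five parametric families.

We show that every adjusted bound solves a distributionally robust (DR) problem exactly, with no symmetry assumption. For each $\kappa\in(0,1)$ we give a constant $\gamma$ and consider the distributions whose standardized density $\phi$ is supported on an interval on which $\phi(z)^{-2/3}-\gamma z^2$ is convex. When the range is unrestricted, the adjusted bound is the maximum expected loss over this set at every $Q$. The value $\kappa=3/4$ corresponds to $\gamma=0$, a class that contains all log-concave densities. We also obtain the exact bound and the minimax newsvendor order when a range is prescribed, and we prove $\kappa=3/4$ for all finite-variance members of the five families. Finally, we replace the MAD bound for symmetric IFR distributions by the exact one. It holds whenever $X$ and $-X$ are continuous and IFR and the mean equals the median.

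**Keywords:** Distributionally robust optimization; Mean-variance ambiguity; Shape constraints; Newsvendor problem; Scarf's model.

## 1 Introduction

The expected loss function $\ell(Q)=E[(X-Q)^+]$ measures the average shortage when a demand $X$ is met from a stock $Q$. If only the mean and variance of $X$ are known, its largest possible value is given by Scarf's bound [18]. That bound is attained by two-point distributions, which are rarely plausible models of demand.

Merzifonluoğlu and Geunes [15] keep Scarf's formula but multiply the variance by a factor $\kappa<1$. Their main analytical result is that $\kappa=d^2/v$ is valid for continuous symmetric IFR distributions, with equality at the mean. For asymmetric distributions they show only that some $\kappa\le1$ is valid. Their recommended value $\kappa=3/4$ for gamma, lognormal and Pareto demand rests on a numerical search. This leaves open which nonparametric sets admit a given $\kappa$, and whether the adjusted bound is the true worst case over any of them.

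Several shape constraints have been studied elsewhere. De Vylder and Goovaerts [7] give sharp loss bounds under unimodality or symmetry. Li et al. [14] and Bernard et al. [4] determine the worst-case tail value-at-risk of unimodal distributions, and their formula rules out every $\kappa<8/9$ for that class. Su et al. [19] treat nonnegative IFR distributions with given moments. For log-concave densities, Pinelis [17] and Grechuk and Zabarankin [10] obtain sharp tail probabilities. Pinelis also reduces general mean-variance problems to two-piece exponential densities, building on Fradelizi and Guédon [9]. Such reductions leave an optimization problem to be solved for each $Q$. To our knowledge, the constant $3/4$ has not been established even for all log-concave densities.

This paper makes four contributions.

(I) For every $\kappa\in(0,1)$ we identify an ambiguity set, defined by one convexity condition on the density, whose worst-case loss under an unrestricted range equals the adjusted bound at every $Q$ (Theorem 4.2). For smooth densities, the condition is also necessary if the corresponding bounds are to survive truncation (Proposition 4.5).

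(II) For these sets we find the exact worst-case loss under any range restriction, and the minimax order quantity (Theorem 4.4 and Corollary 7.1).

(III) We prove that $\kappa=3/4$ is valid for the mixture ambiguity set of [15] at every coefficient of variation (Theorem 5.1).

(IV) We strengthen the symmetric IFR result of [15] to a bound that is exact at every $Q$ and needs weaker assumptions (Theorem 6.1).

Section 2 recalls the known bounds, and Section 3 defines the ambiguity sets and their extremal members. Section 4 states the main results. Sections 5, 6 and 7 treat mixtures, MAD information and the newsvendor problem, and Section 8 concludes. Proofs are in the Appendix.

## 2 DR Loss Functions

Let $\mathcal D_{[a,b]}(\mu,v)$ be the set of random variables with values in $[a,b]$, mean $\mu$ and variance $v\in(0,\infty)$, where $-\infty\le a<\mu<b\le\infty$. We write $z_Q=(Q-\mu)/\sqrt v$, and define $z_a$ and $z_b$ in the same way. The expected leftover is
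$$\tilde\ell(Q)=E[(Q-X)^+]=\ell(Q)+Q-\mu .$$
A subscript on $\ell$ names the random variable when needed.

The *adjusted DR bound* of [15] is
$$\ell^\kappa_+(Q)=\tfrac12\left(\sqrt{\kappa v+(Q-\mu)^2}-(Q-\mu)\right).\tag{1}$$
For $\kappa=1$ this is Scarf's bound, which is the loss function of a $t$-distribution with two degrees of freedom [16]. Since $(\ell+\tilde\ell)^2=4\ell\tilde\ell+(Q-\mu)^2$, we have the equivalence used in [15]:
$$\ell(Q)\le\ell^\kappa_+(Q)\iff4\ell(Q)\tilde\ell(Q)\le\kappa v.\tag{2}$$
For a finite range, [15] uses the function $\ell^\kappa_{[+]}$, in which the two ends of (1) are replaced by the tangent segments through $(a,\mu-a)$ and $(b,0)$. For $\kappa=1$ this is the sharp bound over $\mathcal D_{[a,b]}(\mu,v)$ [12].

**Lemma 2.1 ([15, Lemmas 4.2 and 4.3])** *If $X$ is continuous, symmetric and IFR, and $d=E|X-\mu|$, then $\ell\le\ell^\kappa_+$ for $\kappa=d^2/v$, with equality at $Q=\mu$.*

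We will use two elementary facts. First, $\ell(Q)\ge(\mu-Q)^+$, with strict inequality exactly when $X$ has mass on both sides of $Q$. Second, $v=2\int\big(\ell(Q)-(\mu-Q)^+\big)\,dQ$. Hence, for variables with the same mean,
$$\ell_Y\le\ell_X\ \Longrightarrow\ \operatorname{Var}Y\le\operatorname{Var}X,\text{ and every closed interval that carries }X\text{ carries }Y.\tag{3}$$

## 3 Standardized Loss Functions

### 3.1 A Scale of Ambiguity Sets

**Definition 3.1** Let $k\in\mathbb R$. A random variable is *$k$-curved* if it has a density $f$ that is positive on an open interval $J$, vanishes outside $J$, and makes $f(x)^{-2/3}-kx^2$ convex on $J$. We let $\mathcal S^\gamma_{[a,b]}(\mu,v)$ be the set of $X\in\mathcal D_{[a,b]}(\mu,v)$ for which $(X-\mu)/\sqrt v$ is $\gamma$-curved. We omit the subscript when $a=-\infty$ and $b=\infty$.

The $0$-curved densities are the $(-2/3)$-concave densities of Borell [6]. They include all log-concave densities, because the exponential of a convex function is convex. They also include the Pareto and Student densities with finite variance. Positive values of $\gamma$ give smaller sets. Negative values admit multimodal densities, and any smooth density on an interval with $(f^{-2/3})''$ bounded below is covered by some $\gamma$.

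The name comes from geometry. Since $\ell''=f$, the quantity $-\frac12(f^{-2/3})''$ is the equi-affine curvature of the graph of $\ell$, and this curvature is constant exactly for conics [5]. Howard [11] proves related area comparisons for curves with bounded affine curvature. Our proofs do not rely on these results.

### 3.2 Conic Distributions

For $\alpha,\beta,w>0$, define
$$P(x)=w^2x^2+(x+\alpha)(\beta-x),\qquad g(x)=\frac{\alpha\beta w}{2\,P(x)^{3/2}}\quad(-\alpha<x<\beta),\tag{4}$$
with $g=0$ elsewhere. On $(-\alpha,\beta)$ the function $g^{-2/3}$ is a polynomial of degree at most two. Its $x^2$-coefficient is
$$k(\alpha,\beta,w)=(w^2-1)\left(\frac2{\alpha\beta w}\right)^{2/3}.\tag{5}$$
We also set
$$V(w)=\int_0^\infty\frac{2t\,dt}{(1+2wt+t^2)^2},\qquad\kappa(w)=\frac1{(1+w)^2V(w)},\qquad\gamma(w)=(w^2-1)\left(\frac{2V(w)}w\right)^{2/3}.$$

**Lemma 3.2** *The function $g$ is the density of a random variable $Y=Y(\alpha,\beta,w)$ with mean $0$ and variance $\alpha\beta V(w)$. For $-\alpha<x<\beta$,*
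$$\ell_Y(x)=\frac{\alpha(\beta-x)^2}{(\alpha+\beta)(\beta-x)+2w\beta\big(wx+\sqrt{P(x)}\big)}.\tag{6}$$
*Moreover, $4\ell_Y(x)\tilde\ell_Y(x)\le\kappa(w)\operatorname{Var}Y$ for all $x$, with equality exactly at $x=\frac{\beta-\alpha}{2(1+w)}$.*

We call these *conic distributions*. When $\alpha=\beta$, they are uniform for $w=1$ and truncated $t$-distributions for $w>1$.

**Lemma 3.3** *The map $w\mapsto\gamma(w)$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. The map $w\mapsto\kappa(w)$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. Their values are given in Table 1.*

| $w$ | $\gamma$ | $\kappa$ |
|---|---|---|
| $\cos\theta,\ \ 0<\theta<\pi/2$ | $-\big(2(\tan\theta-\theta)\big)^{2/3}$ | $\dfrac{(1-\cos\theta)^2}{\sin\theta\,(\sin\theta-\theta\cos\theta)}$ |
| $1$ | $0$ | $3/4$ |
| $\cosh\theta,\ \ \theta>0$ | $\big(2(\theta-\tanh\theta)\big)^{2/3}$ | $\dfrac{(\cosh\theta-1)^2}{\sinh\theta\,(\theta\cosh\theta-\sinh\theta)}$ |

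Table 1: The shape parameter $\gamma$ and the adjustment factor $\kappa$.

From now on $w$, $\gamma$ and $\kappa$ are linked by Table 1 unless stated otherwise. We put
$$M=\frac1{V(w)}=\kappa(1+w)^2,\qquad Y_\alpha=Y(\alpha,M/\alpha,w).$$
Every $Y_\alpha$ has mean $0$ and variance $1$, and is $\gamma$-curved. We denote its loss function by $L_\alpha$. It is given by (6) on $(-\alpha,M/\alpha)$ and equals $(-z)^+$ at any other point $z$.

## 4 Adjusted DR Loss Functions

### 4.1 Exact Upper Bounds

The main step is to replace a given distribution by a conic one that has the same loss at $Q$ and is no more dispersed.

**Lemma 4.1** *Let $X$ be $k$-curved with mean $0$ and finite variance, and let $Q\in J$. There is a conic variable $Y=Y(\alpha,\beta,w')$ with $k(\alpha,\beta,w')=k$ such that $\ell_Y\le\ell_X$ on $\mathbb R$ and $\ell_Y(Q)=\ell_X(Q)$.*

The proof counts crossings of densities, in the tradition of Karlin and Novikoff [13]. Barthe and Koldobsky [2] use a replacement of a similar kind for symmetric log-concave densities.

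**Theorem 4.2** *Let $0<\kappa<1$, and let $\gamma$ be the corresponding value in Table 1. For every $Q\in\mathbb R$,*
$$\max_{X\in\mathcal S^\gamma(\mu,v)}E[(X-Q)^+]=\tfrac12\left(\sqrt{\kappa v+(Q-\mu)^2}-(Q-\mu)\right).$$
*The maximum is attained by $\mu+\sqrt v\,Y_{\alpha(z_Q)}$, where $\alpha(z)=(1+w)\big(\sqrt{\kappa+z^2}-z\big)$.*

Thus each adjusted bound is exact for $\mathcal S^\gamma(\mu,v)$ in the same sense in which Scarf's bound is exact for all distributions. The worst cases now have bounded densities on bounded intervals. Taking $w=1$, so that $M=3$, gives the following special case.

**Corollary 4.3** *If $X$ has finite variance and a $(-2/3)$-concave density, in particular a log-concave density, then*
$$E[(X-Q)^+]\;E[(Q-X)^+]\le\tfrac3{16}\operatorname{Var}X\qquad\text{for all }Q.$$
*For any given $Q$, equality holds for the $(-2/3)$-concave distribution with standardized density*
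$$\tfrac32\,(3+4z_Qx)^{-3/2},\qquad|x-2z_Q|<\sqrt{4z_Q^2+3}.$$

At $Q=\mu$ this density is uniform, so $3/4$ is also the best value of $\kappa$ for the log-concave class. At other values of $Q$ we claim exactness only for the larger $(-2/3)$-concave class. For symmetric log-concave densities, the inequality already follows from Lemma 2.1 and the classical bound $d^2\le3v/4$ for symmetric unimodal distributions.

### 4.2 Exact Upper Bounds with Range Information

**Theorem 4.4** *The set $\mathcal S^\gamma_{[a,b]}(\mu,v)$ is nonempty if and only if $(\mu-a)(b-\mu)\ge Mv$. In that case, put*
$$z_-=\frac{z_a-M/z_a}{2(1+w)},\qquad z_+=\frac{z_b-M/z_b}{2(1+w)},$$
*with $z_-=-\infty$ if $a=-\infty$ and $z_+=\infty$ if $b=\infty$. Then*
$$\max_{X\in\mathcal S^\gamma_{[a,b]}(\mu,v)}E[(X-Q)^+]=\begin{cases}\sqrt v\,L_{-z_a}(z_Q),&z_Q<z_-,\\ \ell^\kappa_+(Q),&z_-\le z_Q\le z_+,\\ \sqrt v\,L_{M/z_b}(z_Q),&z_Q>z_+.\end{cases}\tag{7}$$
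*The maximum is attained by $\mu+\sqrt v\,Y_\alpha$ with $\alpha=-z_a$, $\alpha=\alpha(z_Q)$ and $\alpha=M/z_b$, respectively. In the first and third cases it is strictly smaller than $\ell^\kappa_{[+]}(Q)$ whenever $a<Q<b$.*

### 4.3 Necessity of the Shape Condition

Some distributions outside $\mathcal S^\gamma(\mu,v)$ also satisfy the adjusted bound, as Section 5 shows. However, the shape condition becomes necessary if we ask for the corresponding bound after every truncation.

**Proposition 4.5** *Let $X$ have a density that is positive and twice continuously differentiable on an open interval $J$ and zero elsewhere, and let $k\in\mathbb R$. For a bounded open interval $I\subseteq J$, let $X_I$ be $X$ conditioned on $I$, with variance $v_I$. Let $\kappa_I$ correspond in Table 1 to $\gamma_I=k\,(\Pr(X\in I)\,v_I)^{2/3}$. Then $X$ is $k$-curved if and only if every $X_I$ satisfies the adjusted bound with factor $\kappa_I$ at all $Q$.*

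In particular, among such densities, the $(-2/3)$-concave ones are exactly those whose truncations to bounded intervals all admit $\kappa=3/4$.

## 5 DR Loss Functions for a Mixture Ambiguity Set

The mixture set of [15] is built from the normal, uniform, gamma, Pareto and lognormal families. For the last three, $\kappa=3/4$ was checked there numerically for coefficients of variation up to $20$. Corollary 4.3 covers all five families, except for gamma distributions with shape below $1$ and lognormal distributions with log-variance above $8/3$. We treat these two cases separately.

**Theorem 5.1** *The bound $\ell\le\ell_+^{3/4}$ holds for every normal, uniform, gamma and lognormal distribution, and for every Pareto distribution with finite variance. It also holds for every finite-variance mixture of these and of $0$-curved distributions, provided that the components have a common mean. The constant $3/4$ cannot be lowered for this set.*

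## 6 DR Loss Functions for Symmetric IFR Distributions

We now return to the setting of Lemma 2.1, where the MAD $d$ is known. Suppose that $|X-\mu|\le R$, with $0<R\le\infty$. For symmetric IFR distributions, the bound of [15] improves on the mean-MAD bound of Ben-Tal and Hochman [3]. We determine the best possible bound.

For $0<\eta\le\frac12$, let $m(\eta)=\frac{1-\eta}\eta\ln\frac1{1-\eta}$. If $R<\infty$, choose $\eta$ such that
$$\frac dR=\frac{2m(\eta)-1}{m(\eta)-\ln(2\eta)},\tag{8}$$
and put
$$\lambda=\frac{m(\eta)-\ln(2\eta)}R,\qquad x_0=-\frac{\ln(2\eta)}\lambda,\qquad\lambda'=\frac{\lambda\eta}{1-\eta}.$$
If $R=\infty$, put $\lambda=1/d$ and $x_0=\infty$. Let $X_*$ be symmetric about $0$ with
$$\Pr(X_*>x)=\begin{cases}\frac12e^{-\lambda x},&0\le x\le x_0,\\1-e^{-\lambda'(R-x)},&x_0\le x\le R.\end{cases}\tag{9}$$
Its loss function is
$$\ell_*(x)=\begin{cases}\dfrac d2-\dfrac{1-e^{-\lambda x}}{2\lambda},&0\le x\le x_0,\\[2mm]R-x-\dfrac{1-e^{-\lambda'(R-x)}}{\lambda'},&x_0\le x\le R,\end{cases}$$
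and $\ell_*(x)=0$ for $x\ge R$.

**Theorem 6.1** *Let $X$ have a continuous distribution function $F$, mean and median $\mu$, and MAD $d$, with $|X-\mu|\le R$. Suppose that $X$ and $-X$ are IFR, that is, $\ln(1-F)$ and $\ln F$ are concave. Then (8) has a solution when $R<\infty$, and*
$$\ell(Q)\le(\mu-Q)^++\ell_*(|Q-\mu|)\qquad\text{for all }Q.\tag{10}$$
*The variable $\mu+X_*$ is symmetric and IFR, has MAD $d$, and attains (10) at every $Q$. For $0<|Q-\mu|<R$, the bound (10) is strictly smaller than $\ell^\kappa_{[+]}(Q)$ with $\kappa=d^2/v$ and $[a,b]=[\mu-R,\mu+R]$.*

Every continuous symmetric IFR distribution satisfies these hypotheses, so Theorem 6.1 contains Lemma 2.1. Some asymmetric distributions satisfy them too, such as a log-concave Weibull distribution whose mean equals its median. The strict inequality $\kappa>d^2/v$ in [15, Lemma 4.4] should therefore be read as applying when the mean and median differ.

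The two concavity conditions together are known as bi-log-concavity [8]. For $R=\infty$ we have $\ell_*(x)=\frac d2e^{-x/d}$. In that case (10) amounts to the classical comparison of an IFR distribution with the exponential [1], applied on each side of the mean. The new part is the exact bound for finite $R$.

## 7 DR Newsvendor Problem

Let $c$ be the unit purchase cost and $p$ the unit shortage cost, with $p>c>0$, and put $\rho=(p-c)/p$. For a nonempty ambiguity set, consider
$$\min_Q\ \max_{X\in\mathcal S^\gamma_{[a,b]}(\mu,v)}\ pE[(X-Q)^+]+cQ.\tag{11}$$

**Corollary 7.1** *Let $\alpha_\rho$ be the point of $[M/z_b,-z_a]$ nearest to $\sqrt{M(1-\rho)/\rho}$. The $\rho$-quantile $Q^*$ of $\mu+\sqrt v\,Y_{\alpha_\rho}$ solves (11). If $\alpha_\rho=\sqrt{M(1-\rho)/\rho}$, as always happens for an unrestricted range, then*
$$Q^*=\mu+\frac12\left(\sqrt{\frac\rho{1-\rho}}-\sqrt{\frac{1-\rho}\rho}\right)\sqrt{\kappa v}.\tag{12}$$

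Equation (12) is the adjusted order quantity of [15], which is thus exactly minimax when the range does not bind.

When the range binds, the solution changes. Take $\gamma=0$, $a=0$ and $b=\infty$, and let $\delta=\sqrt v/\mu$. Then (12) applies if $\rho/(1-\rho)\ge3\delta^2$, and otherwise
$$Q^*=\mu\,\frac{\rho\,\big(\rho+3\delta^2(2-\rho)\big)}{\big(\rho+3\delta^2(1-\rho)\big)^2}.\tag{13}$$
This quantity is always positive. In contrast, Scarf's rule and the adjusted rule of [15] both order nothing when $\rho$ is small.

## 8 Conclusion

Each adjusted DR bound with $0<\kappa<1$ is the exact worst-case loss over the distributions that satisfy a corresponding convexity condition on $f^{-2/3}$. The factor $3/4$ belongs to the $(-2/3)$-concave densities, and it is also valid for all gamma and lognormal distributions. Range information can be included exactly, both for these sets and for symmetric IFR distributions with known MAD. We have not treated lower bounds, or exact bounds when the variance and the MAD are prescribed together.

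## A Appendix

### A.1 Proofs of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2.** For $t>0$, put
$$W=1+2wt+t^2,\qquad N=\alpha(w+t)+\beta t(1+wt),\qquad x(t)=\frac{\beta t^2-\alpha}W.$$
Then $x'(t)=2N/W^2>0$, so $x(t)$ increases from $-\alpha$ to $\beta$. The definition of $x$ reads $(\beta-x)t^2-2wxt=x+\alpha$, which gives $\big((\beta-x)t-wx\big)^2=P(x)$. Direct substitution gives $(\beta-x)t-wx=N/W$. Hence
$$\sqrt{P(x)}=\frac NW,\qquad t=\frac{wx+\sqrt{P(x)}}{\beta-x}.\tag{A.1}$$

Define $G$ by $G(x(t))=\beta t(1+wt)/N$. This expression runs from $0$ to $1$, and its $t$-derivative is $\alpha\beta wW/N^2$. So $G'(x)=\alpha\beta wW^3/(2N^3)=g(x)$. Thus $g$ is a density with distribution function $G$.

The function $\alpha/W$ tends to $0$ as $x\to\beta$, and its $x$-derivative is $-\alpha(w+t)/N=G-1$. It therefore equals $\ell_Y$. In particular $\ell_Y(-\alpha)=\alpha$, so $EY=0$. We have shown that, at $x=x(t)$,
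$$\ell_Y=\frac\alpha W,\qquad\tilde\ell_Y=\frac{\beta t^2}W,\qquad G=\frac{\beta t(1+wt)}N,\qquad1-G=\frac{\alpha(w+t)}N.\tag{A.2}$$
Formula (6) follows from (A.1) and the identity $(\beta-x)W=\alpha+\beta+2w\beta t$.

If $Y'$ is an independent copy of $Y$, Fubini's theorem gives
$$\operatorname{Var}Y=E\big[((Y-Y')^+)^2\big]=2\int\ell_YG\,dx=2\int\tilde\ell_Y(1-G)\,dx.$$
By (A.2), $\ell_YG+\tilde\ell_Y(1-G)=\alpha\beta t/N$. Averaging the two integrals and substituting $dx=2N\,dt/W^2$ yields $\operatorname{Var}Y=\alpha\beta V(w)$.

Finally, $W=(1-t)^2+2(1+w)t$. Therefore
$$4\ell_Y\tilde\ell_Y=\frac{4\alpha\beta t^2}{W^2}\le\frac{\alpha\beta}{(1+w)^2}=\kappa(w)\operatorname{Var}Y,$$
with equality only at $t=1$, where $x=\frac{\beta-\alpha}{2(1+w)}$. Outside $(-\alpha,\beta)$ the product is zero. ∎

**Proof of Lemma 3.3.** We have
$$\frac1{\kappa(w)}=\int_0^\infty2t\left(2t+\frac{(1-t)^2}{1+w}\right)^{-2}dt.$$
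This is continuous and strictly increasing in $w$. It tends to $1$ as $w\to0$, and to $\int_0^\infty dt/(2t)=\infty$ as $w\to\infty$.

Next, $\int_0^\infty dt/W$ equals $\theta/\sin\theta$ for $w=\cos\theta$ and $\theta/\sinh\theta$ for $w=\cosh\theta$. Its $w$-derivative is $-V(w)$, so
$$V(\cos\theta)=\frac{\sin\theta-\theta\cos\theta}{\sin^3\theta},\qquad V(1)=\frac13,\qquad V(\cosh\theta)=\frac{\theta\cosh\theta-\sinh\theta}{\sinh^3\theta}.$$
This gives Table 1. The claim about $\gamma(w)$ follows because $\tan\theta-\theta$ and $\theta-\tanh\theta$ increase strictly from $0$ to $\infty$ on their respective ranges. ∎

### A.2 A Crossing Lemma

**Lemma A.1** *Let $X$ and $Y$ have densities $f$ and $g$ and the same finite mean, and let $\Delta=\ell_X-\ell_Y$. Each of the following conditions implies $\Delta\ge0$ on $\mathbb R$.*

*(i) The set $\{f<g\}$ is a bounded interval or is empty.*

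*(ii) There are real numbers $u_1\le u_2\le u_3\le u_4$ such that $f<g$ a.e. on $(u_1,u_2)\cup(u_3,u_4)$ and $f\ge g$ a.e. elsewhere. In addition, $\Delta(Q)=\Delta'(Q)=0$ for some $Q\in(u_1,u_4)$.*

**Proof.** The function $\Delta$ tends to $0$ at $\pm\infty$. Its derivative is absolutely continuous, with $\Delta''=f-g$ a.e. A convex function on a half-line that tends to $0$ at infinity is nonnegative. Thus, in both cases, $\Delta\ge0$ on the two outer closed half-lines.

In case (i), $\Delta$ is concave between these half-lines, so it is nonnegative there too.

In case (ii), $\Delta$ is strictly concave on $[u_1,u_2]$ and on $[u_3,u_4]$. If $u_1<Q<u_2$, then $\Delta(u_1)<\Delta(Q)+\Delta'(Q)(u_1-Q)=0$, which is impossible. The case $u_3<Q<u_4$ is excluded in the same way. So $Q\in[u_2,u_3]$. On this interval $\Delta$ is convex and has a zero tangent at $Q$, so it is nonnegative. Each concave piece now has nonnegative end values, and is therefore nonnegative. ∎

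### A.3 Proof of Lemma 4.1

In this proof $w>0$ is a free parameter. Let $f$ and $F$ be the density and distribution function of $X$. Write $\ell=\ell_X(Q)$ and $\tilde\ell=\tilde\ell_X(Q)$. Both are positive and $0<F(Q)<1$, because $Q\in J$. Set
$$r=\frac{\tilde\ell\,(1-F(Q))}{\ell\,F(Q)}.$$
For each $w$, let $t$ be the unique positive root of $t(w+t)=r(1+wt)$. With $W=1+2wt+t^2$, put
$$\alpha=\ell W,\qquad\beta=\tilde\ell W/t^2,\qquad Y^w=Y(\alpha,\beta,w).\tag{A.3}$$
Then $x(t)=\tilde\ell-\ell=Q$, and (A.2) gives
$$\ell_{Y^w}(Q)=\ell,\qquad\frac{G(Q)}{1-G(Q)}=\frac{\tilde\ell}{\ell\,r}=\frac{F(Q)}{1-F(Q)}.$$
Hence $\Delta=\ell_X-\ell_{Y^w}$ satisfies $\Delta(Q)=\Delta'(Q)=0$.

Let $k_w=k(\alpha,\beta,w)$. We claim that
$$k_w\le k\ \Longrightarrow\ \ell_{Y^w}\le\ell_X.\tag{A.4}$$
Indeed, if $k_w\le k$, then $f^{-2/3}-g^{-2/3}$ is convex on $J\cap(-\alpha,\beta)$. Consequently
$$T=\{x\in(-\alpha,\beta):f(x)\ge g(x)\}=\{x\in J\cap(-\alpha,\beta):f(x)^{-2/3}-g(x)^{-2/3}\le0\}$$
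is an interval. Outside $(-\alpha,\beta)$ we have $f\ge g=0$. So Lemma A.1(ii) applies with $u_1=-\alpha$, $u_4=\beta$, and $u_2,u_3$ the endpoints of $T$. If $T$ is empty, take $u_2=u_3=Q$. This proves (A.4).

The quantity $k_w$ is continuous in $w$. As $w\to0$, we have $t\to\sqrt r$, and $\alpha\beta$ has a finite positive limit. Hence $k_w\to-\infty$ by (5).

Suppose that $k_w<k$ for all $w$. Then (A.4), (3) and Lemma 3.2 give
$$\operatorname{Var}X\ge\operatorname{Var}Y^w\ge\frac{4\ell\tilde\ell}{\kappa(w)}.$$
The right side tends to infinity with $w$, by Lemma 3.3, which is a contradiction. By continuity, $k_{w'}=k$ for some $w'$. By (A.4), $Y=Y^{w'}$ has the required properties. ∎

### A.4 Proofs of Theorems 4.2 and 4.4

We may take $\mu=0$ and $v=1$. Theorem 4.2 is the case $z_a=-\infty$, $z_b=\infty$ of Theorem 4.4.

*Step 1: conic distributions with coefficient $\gamma$.* By (5), $k(\alpha,\beta,y)=\gamma$ means that
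$$y^{4/3}-y^{-2/3}=\gamma\,(s/2)^{2/3},\qquad s=\alpha\beta.$$
The left side is an increasing bijection from $(0,\infty)$ onto $\mathbb R$, so there is a unique solution $y=w_s$. Write $C(\alpha,\beta)=Y(\alpha,\beta,w_s)$. Its variance is $u(s)=sV(w_s)$.

The function $u$ is strictly increasing. For $\gamma=0$, it is $u(s)=s/3$. For $\gamma\ne0$, we have $u(s)^{2/3}=\gamma(w_s)/\gamma$, where $w_s$ increases strictly with $s$ if $\gamma>0$ and decreases strictly if $\gamma<0$. Lemma 3.3 then gives the claim. Also $w_M=w$, so $u(M)=1$ and $Y_\alpha=C(\alpha,M/\alpha)$.

*Step 2: comparison on a fixed range.* If $Z$ is $\gamma$-curved with mean $0$ and values in a bounded interval $[-\alpha,\beta]$, then
$$\ell_Z\le\ell_{C(\alpha,\beta)}.\tag{A.5}$$
To see this, let $f$ and $g$ be the densities of $Z$ and $C(\alpha,\beta)$. The set $\{g<f\}=\{x\in J:f^{-2/3}-g^{-2/3}<0\}$ is a bounded interval or is empty, by convexity. Lemma A.1(i) applies with the two roles exchanged.

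Let $A=\{\alpha\in(0,\infty):M/z_b\le\alpha\le-z_a\}$. If $-z_az_b\ge M$, then $A$ is nonempty, and $Y_\alpha$ belongs to the ambiguity set for every $\alpha\in A$. Conversely, suppose that the ambiguity set is nonempty and that $z_a$ and $z_b$ are finite. Then (A.5) and (3) give $1\le u(-z_az_b)$, so $-z_az_b\ge M$. This proves the criterion for nonemptiness.

*Step 3: reduction to the variables $Y_\alpha$.* Let $Z$ belong to the ambiguity set, and fix $z$. We show that $\ell_Z(z)\le L_\alpha(z)$ for some $\alpha\in A$. If $z\notin J$, then $\ell_Z(z)=(-z)^+$, and any $\alpha\in A$ will do.

If $z\in J$, Lemma 4.1 gives a variable $C(\alpha',\beta')$ whose loss function is at most $\ell_Z$ and equals it at $z$. By (3) and Step 1,
$$\alpha'\le-z_a,\qquad\beta'\le z_b,\qquad\alpha'\beta'\le M.$$
Put $\alpha=\max\{\alpha',M/z_b\}$. Then $\alpha\in A$, $\alpha\ge\alpha'$ and $M/\alpha\ge\beta'$. Applying (A.5) to $C(\alpha',\beta')$ on $[-\alpha,M/\alpha]$ gives
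$$\ell_Z(z)=\ell_{C(\alpha',\beta')}(z)\le L_\alpha(z).$$

*Step 4: maximization over $\alpha$.* By Lemma 3.2 and (2), $L_\alpha\le\ell^\kappa_+$, with equality only at
$$\bar z(\alpha)=\frac{M/\alpha-\alpha}{2(1+w)}.$$
The function $\bar z$ is decreasing, and its inverse is $\alpha(z)$.

Suppose that $-\alpha<z<\beta=M/\alpha$, and write $z=x(t)$. At fixed $t$, the operator $\alpha\,\partial/\partial\alpha$ sends $\ell_Y$ to $\ell_Y$ and $\tilde\ell_Y$ to $-\tilde\ell_Y$, by (A.2). It therefore sends $x=\tilde\ell_Y-\ell_Y$ to $-(\ell_Y+\tilde\ell_Y)$. Since $L_\alpha'=G-1$, the chain rule gives, at fixed $z$,
$$\alpha\,\frac{\partial L_\alpha(z)}{\partial\alpha}=G\,\ell_Y-(1-G)\,\tilde\ell_Y=\frac{Mt(1-t^2)}{NW}.$$
This has the sign of $1-t$. That is the sign of $\bar z(\alpha)-z$, and hence of $\alpha(z)-\alpha$.

The values of $\alpha$ just considered form an interval containing $\alpha(z)$. For all other $\alpha$, $L_\alpha(z)$ takes its least possible value $(-z)^+$. Thus $L_\alpha(z)$ is nondecreasing for $\alpha\le\alpha(z)$ and nonincreasing for $\alpha\ge\alpha(z)$. Its maximum over $A$ is attained at the point of $A$ nearest to $\alpha(z)$. Since $\bar z(-z_a)=z_-$ and $\bar z(M/z_b)=z_+$, this proves (7).

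*Step 5: strict improvement.* Suppose that $z_a$ is finite. The left tangent segment of $\ell^\kappa_{[+]}$ ends at $z_1=\frac12(z_a-\kappa/z_a)$, where $\ell^\kappa_+(z_1)=-z_a/2$. Since $\ell^\kappa_+(z_-)=-z_a/(2(1+w))$ is smaller, we have $z_1<z_-$. Likewise, any right tangent segment begins beyond $z_+$.

On $[z_1,z_-)$ we therefore have $L_{-z_a}<\ell^\kappa_+=\ell^\kappa_{[+]}$. The functions $L_{-z_a}$ and $\ell^\kappa_{[+]}$ agree at $z_a$, so convexity of $L_{-z_a}$ extends the strict inequality to $(z_a,z_1]$. The third case of (7) follows by reflection. ∎

### A.5 Proof of Proposition 4.5

Put $h=f^{-2/3}$. Conditioning on $I$ multiplies $h$ by $\Pr(X\in I)^{2/3}$, and standardizing multiplies the second derivative by $v_I^{2/3}$. So if $X$ is $k$-curved, the standardized version of $X_I$ is $\gamma_I$-curved, and Theorem 4.2 applies.

For the converse, fix $y\in J$ and take $I=(y-\varepsilon,y+\varepsilon)$ with $\varepsilon\to0$. On $(-1,1)$, the density of $U=(X_I-y)/\varepsilon$ is proportional to
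$$(1+\xi x)^{-3/2}\left(1-\tfrac32\zeta x^2+o(\varepsilon^2)\right),\qquad\xi=\frac{\varepsilon h'(y)}{h(y)},\quad\zeta=\frac{\varepsilon^2h''(y)}{2h(y)},$$
where the error is uniform in $x$.

Let $U_0$ have density proportional to $(1+\xi x)^{-3/2}$ on $(-1,1)$. It is a translate of $Y(\alpha,\beta,1)$, where $\alpha+\beta=2$ and $\beta^2/\alpha^2=(1+\xi)/(1-\xi)$. By Lemma 3.2, its ratio $4\ell\tilde\ell/\!\operatorname{Var}$ equals $3/4$ at a point $q_\varepsilon$ that tends to $0$.

Let $T$ be uniform on $(-1,1)$. If $\psi_\varepsilon$ converges uniformly on $[-1,1]$ to a continuous function $\psi$, then
$$E\psi_\varepsilon(U)=E\psi_\varepsilon(U_0)-\tfrac32\zeta\operatorname{Cov}(\psi(T),T^2)+o(\varepsilon^2).$$
We apply this to $(x-q_\varepsilon)^+$, $(q_\varepsilon-x)^+$, $x$ and $x^2$. The four covariances are $\frac1{24},\frac1{24},0,\frac4{45}$, and the four limiting means are $\frac14,\frac14,0,\frac13$. Hence
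$$\frac{4\ell_U(q_\varepsilon)\tilde\ell_U(q_\varepsilon)}{\operatorname{Var}U}=\frac34\left(1-\frac32\zeta\Big(\frac16+\frac16-\frac4{15}\Big)\right)+o(\varepsilon^2)=\frac34\left(1-\frac\zeta{10}\right)+o(\varepsilon^2).$$

Expanding Table 1 at $\theta=0$ gives $\kappa=\frac34\big(1-\frac1{10}(3/2)^{2/3}\gamma\big)+o(\gamma)$. Also $\Pr(X\in I)\,v_I\sim\frac23f(y)\varepsilon^3$. Therefore
$$\kappa_I=\frac34\left(1-\frac{k\varepsilon^2}{10\,h(y)}\right)+o(\varepsilon^2).$$
By hypothesis and (2), the ratio for $U$ is at most $\kappa_I$. Comparing the terms of order $\varepsilon^2$ gives $h''(y)\ge2k$. ∎

### A.6 Proof of Theorem 5.1

Normal and uniform densities are log-concave, as are gamma densities with shape at least $1$. For a Pareto density with tail index $\nu>2$, the function $f^{-2/3}\propto x^{2(\nu+1)/3}$ is convex. Corollary 4.3 covers all these cases.

In the two remaining cases $X>0$, so it suffices to prove $\ell\tilde\ell\le3v/16$ for $Q>0$. We may also rescale $X$.

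*Lognormal distributions.* Let $\ln X$ be normal with mean $0$ and variance $\sigma^2$. Then $f^{-2/3}\propto e^{\psi(\ln x)}$, where $\psi(y)=\frac23y+\frac{y^2}{3\sigma^2}$. Its second derivative has the sign of
$$\psi''+\psi'^2-\psi'\ge\frac2{3\sigma^2}-\frac14.$$
So Corollary 4.3 applies if $\sigma^2\le8/3$.

Now let $\sigma^2>8/3$. Under the probability measure weighted by $X^2$, the variable $\ln X$ is again normal with variance $\sigma^2$. Its density is at most $(2\pi\sigma^2)^{-1/2}<\frac14$. Thus
$$\frac{Q\,\ell(Q)}{EX^2}=\frac{E\big[X^2\,(Q/X)(1-Q/X)^+\big]}{EX^2}\le\frac14\int_0^\infty e^{-y}(1-e^{-y})\,dy=\frac18.$$
Since $\tilde\ell(Q)\le Q$ and $EX^2=v/(1-e^{-\sigma^2})\le\frac32v$, we obtain $\ell\tilde\ell\le3v/16$.

*Gamma distributions with shape $\nu<1$.* Take the scale to be $1$. By the beta-gamma identity, $X$ has the law of $BE_1$, where $B\sim\mathrm{Beta}(\nu,1-\nu)$ and $E_1$ is an independent standard exponential variable. Since $ye^{-y}\le1/e$,
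$$Q\,\ell(Q)=E\big[QBe^{-Q/B}\big]\le\frac{EB^2}e=\frac{v+\mu^2}{2e}\le\frac3{16}(v+\mu^2).\tag{A.6}$$

The product $\ell\tilde\ell$ vanishes at $0$ and at infinity, so it has a maximizer $Q>0$. From here on, $\ell$, $\tilde\ell$ and $F$ are evaluated at this point. Stationarity gives $\ell F=\tilde\ell(1-F)$. Since $\tilde\ell\le QF$, it follows that
$$\ell\le Q(1-F)\le E\min\{X,Q\}=\mu-\ell.$$
Thus $\ell\le\mu/2$. If $\ell\ge\mu/4$, then $\ell(\mu-\ell)\ge\frac3{16}\mu^2$, and (A.6) gives
$$\ell\tilde\ell=Q\ell-\ell(\mu-\ell)\le\tfrac3{16}v.$$

Suppose instead that $\ell<\mu/4$. Apply the construction (A.3) to $X-\mu$ with $w=1$. Stationarity gives $r=t=1$. So the variable $\mu+Y(4\ell,4\tilde\ell,1)$ has the same mean as $X$, and the same loss and distribution function at $Q$. Let $g$ be its density. Its support is a compact subinterval of $(0,\infty)$, on which $g^{-2/3}$ is affine.

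We have $f^{-2/3}\propto x^se^{2x/3}$ with $s=\frac23(1-\nu)$. The second derivative has the sign of $(s+2x/3)^2-s$, which increases with $x$. Hence the derivative of $\varphi=f^{-2/3}-g^{-2/3}$ cannot take the signs $-,+,-$ in that order. It follows that the open set $\{f<g\}=\{\varphi>0\}$ has at most two components.

This set meets both sides of $Q$, because $f$ and $g$ have equal mass on each side while $f>g=0$ near $0$ and near infinity. So Lemma A.1(ii) applies, and (3) gives
$$v\ge\operatorname{Var}Y(4\ell,4\tilde\ell,1)=\tfrac{16}3\,\ell\tilde\ell.$$

*Mixtures.* When the components share a mean, both the loss function and the variance of the mixture are averages of those of the components. Since (1) is concave in $v$, Jensen's inequality gives the bound. The uniform distribution attains it at $Q=\mu$. ∎

### A.7 Proof of Theorem 6.1

Take $\mu=0$. For $R<\infty$, first define $X_*$ by (9) for an arbitrary $\eta\in(0,\frac12]$. We have $R-x_0=m(\eta)/\lambda$. So both expressions in (9) equal $\eta$ at $x_0$, and both give the density $\lambda\eta$ there. Integration gives $E|X_*|=(2m(\eta)-1)/\lambda$, which is $R$ times the right side of (8).

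Let $f_*$ and $F_*$ be the density and distribution function of $X_*$. The ratio $f_*/(1-F_*)$ is constant on $[0,x_0]$ and increasing on $[x_0,R)$. The ratio $f_*/F_*$ is decreasing on $[0,x_0]$ and constant on $[x_0,R)$. By symmetry and continuity of $f_*$, the failure rate is nondecreasing on $(-R,R)$. For $R=\infty$, $X_*$ is a Laplace variable with MAD $d$, which is also IFR.

The IFR assumption makes $F$ strictly increasing wherever $0<F<1$. On $[0,R)$, define
$$\varphi=F^{-1}\circ F_*,\qquad D(x)=\varphi(x)-x.$$
The median assumption gives $D(0)=0$. On $[0,x_0]$ we have $-\ln(1-F(\varphi(x)))=\ln2+\lambda x$. The inverse of an increasing convex function is concave, so $D$ is concave there. On $[x_0,R)$ we have $\ln F(\varphi(x))=-\lambda'(R-x)$, so $D$ is convex there. If $R<\infty$, then also $D(R-)\le0$.

For $\eta=\frac12$ we have $x_0=0$, so $D\le0$ throughout. This gives $d=2EX^+\le E|X_*|$. Hence $d/R$ is at most the right side of (8) at $\eta=\frac12$. That right side is continuous and tends to $0$ as $\eta\to0$, so (8) has a solution. Fix such an $\eta$. For finite or infinite $R$, equality of the MADs now gives
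$$E[D(X_*);\,X_*>0]=0.\tag{A.7}$$

If $D(x_1)<0$, then $D\le0$ on $[x_1,R)$. For $x_1\ge x_0$, this follows from convexity and $D(R-)\le0$. For $x_1<x_0$, concavity and $D(0)=0$ keep $D$ negative up to $x_0$, after which the previous case applies.

Thus, for each $y\in[0,R)$, either $D\ge0$ on $[0,y]$ or $D\le0$ on $[y,R)$. In either case, using (A.7), we have $E[D(X_*);X_*>y]\le0$.

Let $Q\ge0$ with $F(Q)<1$, and choose $y$ with $\varphi(y)=Q$. Then
$$\ell(Q)=E[\varphi(X_*)-Q;\,X_*>y]\le E[X_*-Q;\,X_*>y]\le\ell_*(Q).$$
If $F(Q)=1$, then $\ell(Q)=0$. Applying the same argument to $-X$ proves (10) for $Q<0$.

It remains to compare (10) with the bound of [15]. Apply the case $R=\infty$ to $X_*$ itself. For $x>0$ this gives
$$\ell_*(x)\le\frac d2e^{-x/d}<\frac d2e^{-\operatorname{arsinh}(x/d)}=\frac12\left(\sqrt{d^2+x^2}-x\right).$$
For finite $R$, the right tangent segment of $\ell^\kappa_{[+]}$ starts at $\frac12(R-d^2/R)>0$ and ends at $(R,0)$. The convex function $\ell_*$ lies strictly below the segment at its start and vanishes at $R$. It is therefore strictly below the segment before $R$. The left side follows by symmetry. ∎

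### A.8 Proof of Corollary 7.1

As the $\rho$-quantile of $X^*=\mu+\sqrt v\,Y_{\alpha_\rho}$, the quantity $Q^*$ minimizes the expected cost under $X^*$. It suffices to show that $X^*$ is a worst case at $Q^*$, since $(Q^*,X^*)$ is then a saddle point of (11).

By (A.2) with $t=1$, the distribution function of $Y_\alpha$ at $\bar z(\alpha)$ equals $M/(M+\alpha^2)$. There are three cases.

- If $\alpha_\rho=\sqrt{M(1-\rho)/\rho}$, this value is $\rho$. Hence $z_{Q^*}=\bar z(\alpha_\rho)$, which is (12), and the middle case of (7) applies.
- If $\alpha_\rho=-z_a<\sqrt{M(1-\rho)/\rho}$, this value exceeds $\rho$. Hence $z_{Q^*}<z_-$, and the first case of (7) applies.
- If $\alpha_\rho=M/z_b>\sqrt{M(1-\rho)/\rho}$, this value is less than $\rho$. Hence $z_{Q^*}>z_+$, and the third case of (7) applies.

In each case, Theorem 4.4 shows that $X^*$ is a worst case at $Q^*$.

For (13), take $w=1$, $\alpha=1/\delta$ and $\beta=3\delta$. Then (A.2) gives $G=\beta t/(\alpha+\beta t)$, so $G=\rho$ at $t=\rho/(3\delta^2(1-\rho))$. Substituting this value into $Q^*=\mu(1+\delta\,x(t))$ yields (13). ∎
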